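# The Best Possible Rate of Learning to Play an Optimal Nash Equilibrium in Communicating Team Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents can learn to play optimally in an unknown team Markov game. We determine how fast their behavior can converge. We consider finite, discounted, communicating games whose payoffs are bounded, with no bound known in advance. The agents see a common history and randomize independently. Their *error* is the probability, given the history, that the next joint action is suboptimal. We attach to every game that has a suboptimal action a rational number $d\ge1$, its *depth*. A learner that is consistent in all games can have error $O(\varepsilon_t)$ with probability one in this game, for a given $\varepsilon_t\downarrow0$, if and only if $\sum_t\varepsilon_t^d=\infty$. One algorithm attains $t^{-1/d}$ in every such game without knowing $d$. With $n$ agents and state space $S$, the depth is $n$ generically and $n|S|$ in the worst case. We also find the worst-case exponent for convergence in each $L^p$, and show that two or more agents cannot guarantee both almost sure convergence and logarithmic regret.

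## 1 Introduction

A team that does not know its game must keep testing joint actions while it settles on good ones. Wang and Sandholm [15] combined these tasks in their *optimal adaptive learning* (OAL) algorithm. OAL estimates the set of optimal joint actions in each state, which they call the *virtual game*. It coordinates on that set while exploring in a way that is greedy in the limit [13]. Their convergence theorem has no rate. We ask what rate could be added to it, for OAL or for any other algorithm.

The obstacle is that teammates randomize independently. If each departs from an equilibrium with probability at most $\varepsilon$, then all $n$ depart together with probability at most $\varepsilon^n$. The rarity of simultaneous experiments is familiar from learning in extensive-form games [9]. In a Markov game, several such departures may be needed in a row, and a failed attempt may leave the team far from where it started. Ties among optimal actions, on the other hand, make exploration cheaper.

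Al Marjani, Garivier and Proutiere [1] studied forced exploration by one agent in a communicating MDP, with a decay exponent governed by the lengths of shortest paths. The product of a path length and the number of agents appears in the upper bounds of D'Andrea and Light [6]. These results concern particular exploration rules. Fiegel et al. [7] showed that requiring behavior to converge slows learning down: in zero-sum matrix games with unobserved opponent actions, they proved an $\Omega(t^{-1/(2+p)})$ minimax bound in $L^p$ for $p\le2$. Liu et al. [12] obtained last-iterate rates near $t^{-1/2}$ for bandits and episodic MDPs, with a fixed positive probability of failure. For uncontrolled chains with rare transitions, Hajek [10] and Tsitsiklis [14] gave series tests based on a notion of depth. We borrow that word, and the form of our criterion, from them.

We give a series test that applies to all consistent learners and is exact in each game. To our knowledge, no such characterization was known. We define the depth of a game and present an algorithm that adapts to it (Section 3). We prove that this algorithm attains every nonincreasing rate that any consistent learner can attain almost surely (Section 4). We then compute depths and derive the results on $L^p$ convergence and regret (Section 5).

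## 2 The setting

### 2.1 Team Markov games

Fix $n$ agents, a set $S$ of $L$ states, an initial state, and a discount factor $\gamma\in(0,1)$. Agent $i$ has a finite action set $A_i$ containing at least two actions, $0$ and $1$. Let $A=\prod_iA_i$. A *pair* is an element $z=(s,a)$ of $S\times A$.

**Definition 1** *A game $\Gamma$ consists of a transition function $T(s,a,s')$ and, for each pair $z$, a payoff distribution $\nu_z$ with bounded support and mean $R(z)$. We require $T$ to be communicating: the graph with an edge $s\to s'$ whenever $T(s,a,s')>0$ for some $a$ is strongly connected.*

Each play of a pair draws the common payoff and the next state independently. Without the communicating assumption, it would be impossible to play every pair infinitely often. We write $q$ for the smallest positive entry of $T$.

Let $Q^*$ be the optimal discounted Q-function, and let $D(s)=\arg\max_aQ^*(s,a)$. These are the joint actions that pay 1 in the virtual game of [15]. A deterministic policy $\pi$ is an optimal Nash equilibrium exactly when $\pi(s)\in D(s)$ for all $s$. The game is *nontrivial* if $D(s)\ne A$ for some $s$.

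### 2.2 Learners and their error

At time $t$ every agent knows the history $\mathcal F_t=(s_1,a_1,r_1,\dots,s_t)$. A *learner* gives each agent a measurable map from histories to distributions over its own actions. The agents draw independently, so the conditional law $\mu_t$ of $a_t$ is a product distribution. The agents know $S$, $A$ and $\gamma$, and may use a common indexing of agents, states and actions.

This covers algorithms with independent private randomness, such as OAL. The likelihood of the common history factors over the agents' random seeds, so the seeds remain independent given the history.

**Definition 2** *The error at time $t$ is $\ell_t=\mu_t(A\setminus D(s_t))$. A learner is consistent if, in every game, $\frac1u\sum_{t\le u}E\,\ell_t\to0$ as $u\to\infty$.*

Up to constants depending on the game, $\ell_t$ is the expected loss in $Q^*$ of the next joint action. Consistency asks only that the expected fraction of suboptimal plays vanish. It follows from $\ell_t\to0$ in probability or with probability one (w.p.1).

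## 3 The depth of a game and the paced exploration (PE) algorithm

We first ask how long a team that knows the game needs in order to play a given pair, when its error may never exceed $\varepsilon$.

**Definition 3** *A target $K$ assigns a nonempty set $K(s)\subseteq A$ to each state. For $\varepsilon\in(0,1)$, let $X_\varepsilon(s)$ be the set of product distributions $\mu$ with $\mu(A\setminus K(s))\le\varepsilon$. The search time for a pair $z$ is the number of steps up to and including the first play of $z$. Let $f^z_\varepsilon(s)$ be the least expected search time from $s$ using only distributions from the sets $X_\varepsilon(\cdot)$. Let $H(\varepsilon)=\max_{z,s}f^z_\varepsilon(s)$.*

We use two standard facts about semialgebraic functions [5], in the spirit of Bewley and Kohlberg [4].

- A function defined by a first-order formula in real polynomial inequalities is semialgebraic.
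- A semialgebraic function of $\varepsilon\in(0,1)$ is monotone on some interval $(0,\varepsilon_0)$. Near 0 it is either identically zero or asymptotic to $c\varepsilon^r$, with $c\neq0$ and $r$ rational.

For $f:S\to\mathbb R$, write
$$P^z_\mu f(s)=\sum_{a:(s,a)\ne z}\mu(a)\sum_{s'}T(s,a,s')f(s').$$

**Lemma 1** *Let $T$ be communicating and let $K$ be a target.*

*(a) The function $f^z_\varepsilon$ is finite and satisfies*
$$f^z_\varepsilon(s)=1+\min_{\mu\in X_\varepsilon(s)}P^z_\mu f^z_\varepsilon(s).\tag{1}$$
*It is attained by the stationary policy $\sigma^z_\varepsilon$ that uses the lexicographically first minimizer. Both $f^z_\varepsilon$ and $\sigma^z_\varepsilon$ are semialgebraic in $\varepsilon$.*

*(b) As $\varepsilon\to0$, $H(\varepsilon)=\Theta(\varepsilon^{-d})$ for a rational $d\in[0,nL]$. If some $K(s)\ne A$, then $d\ge1$.*

*(c) Let $T'$ have the same zero entries as $T$. There is a constant $C$ such that, for any stationary policy whose expected search times are all finite, these times under $T$ and $T'$ are within a factor $C$. In particular, $d$ depends only on $K$ and the zero entries of $T$.*

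**Proof.** Choose $b(s)\in K(s)$. Let each agent play its part of $b(s)$ with probability $1-\varepsilon/n$, and a uniformly random action otherwise. This policy is allowed, and it gives every joint action probability at least $(\varepsilon/n)^n/|A|$. From any state, some path of at most $L$ steps ends with a play of $z$. Hence $H(\varepsilon)$ is finite and $O(\varepsilon^{-nL})$.

The search is a stochastic shortest path problem with unit costs, compact control sets, continuous transition probabilities, and a policy that terminates from every state. In such a problem the optimal cost is the unique solution of Bellman's equation, and any stationary policy attaining the minimum is optimal [3]. This gives (1). By uniqueness, $f^z_\varepsilon$ and $\sigma^z_\varepsilon$ have first-order definitions, which proves (a).

Thus $H\ge1$ is semialgebraic, and it has a rational exponent in $[0,nL]$. If $a\notin K(s)$, the expected search time for $(s,a)$ is at least $1/\varepsilon$. This proves (b).

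For (c), a stationary policy defines a chain on $S$ that is absorbed when $z$ is played. Each mean absorption time is a ratio of two polynomials in the off-diagonal transition probabilities, with nonnegative coefficients and degree at most $L$ [8, Ch. 6, Lemma 3.4]. Suppose the positive entries of $T$ and $T'$ are within a factor $c$. Then so are the transition probabilities of the two chains, and $C=c^{2L}$ suffices. □

**Definition 4** *The number $d=d(T,K)$ in Lemma 1 is the depth of the target $K$. The depth of a game is $d(\Gamma)=d(T,D)$.*

By part (c), the agents need only discrete information to explore at the right pace: the virtual games and the set of possible transitions. We learn the former with the shrinking tolerance of [15]. The algorithm's only parameter is a nonincreasing sequence $\eta_t\in(0,1)$ with $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

**Paced exploration algorithm (for agent $i$)**

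1. **Initialization.** Play uniformly at random until every pair has been played and the observed transitions make $S$ strongly connected.

2. **Estimation.**
   (a) Compute the optimal Q-function $\hat Q$ of the empirical model $(\hat R,\hat T)$. Let $N$ be the least number of times that any pair has been played.
   (b) Set $K(s)=\{a:\hat Q(s,a)\ge\max_{a'}\hat Q(s,a')-N^{-1/4}\}$.
   (c) Let $T^\circ(s,a,\cdot)$ be uniform on the successors of $(s,a)$ observed so far. Compute $\hat d=\max\{1,d(T^\circ,K)\}$ and the policies $\sigma^z_\varepsilon$ for $(T^\circ,K)$.

3. **Search.** For each pair $z$ in turn, do the following until $z$ is played. At time $t$, set $\varepsilon_t=\eta_t^{1/\hat d}$ and draw an action from the $i$th factor of $\sigma^z_{\varepsilon_t}(s_t)$. Return to step 2 when all searches are complete, or at once if a transition is observed for the first time.

All agents make the same computations, since they see the same history. We do not study the cost of these computations.

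## 4 Proof that the depth determines the rate

Section 4.1 shows that a consistent learner plays every pair infinitely often. Section 4.2 shows that this is impossible when the error falls too quickly. Section 4.3 shows that PE keeps exploring at every slower rate, even while its estimates are wrong. Section 4.4 combines these results.

### 4.1 Consistent learners never stop exploring

We use a change of measure in the manner of Lai and Robbins [11].

**Lemma 2** *In every game, a consistent learner plays every pair infinitely often w.p.1.*

**Proof.** Fix $\Gamma$ and a pair $z$. Let $\rho=\max|R|$, and choose $M$ with
$$(1-\gamma)(\gamma q)^LM>4\rho.\tag{2}$$
Form $\Gamma'$ by replacing $\nu_z$ with $\frac12\nu_z+\frac12\delta_M$. Let $V'$ be its optimal value function. From any state, the team can play $z$ within $L$ steps with probability at least $q^L$. Therefore
$$V'(s)\ge(\gamma q)^L\frac M2-\frac\rho{1-\gamma}>\frac\rho{1-\gamma}\quad\text{for all }s.$$

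Call a step in $\Gamma'$ *marked* if it plays $z$ or a suboptimal joint action. If a step playing $(s,a)$ is unmarked, then
$$\gamma\sum_{s'}T(s,a,s')V'(s')\ge V'(s)-\rho>\gamma V'(s).$$
So after an unmarked step, $V'$ strictly increases with probability at least $q$. It cannot increase $L$ times in a row. Hence, after any history, a marked step occurs within $L$ steps with probability at least $q^L$. By the strong law for bounded martingale differences, marked steps have lower density at least $q^L/L$ w.p.1.

If $z$ is played finitely often, suboptimal steps therefore have lower density at least $q^L/L$. By consistency and Fatou's lemma, this has probability zero in $\Gamma'$.

Now run $\Gamma$ and $\Gamma'$ with the same randomness. In $\Gamma'$, use an independent fair coin at each play of $z$ to decide whether to replace the payoff by $M$. The first $k$ coins make no replacement with probability $2^{-k}$. Thus, over any finite or infinite horizon,
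$$\Pr\nolimits_{\Gamma'}\{z\text{ is played at most }k\text{ times}\}\ge2^{-k}\Pr\nolimits_{\Gamma}\{z\text{ is played at most }k\text{ times}\}.\tag{3}$$
Over the infinite horizon the left side is zero for every $k$, which proves the lemma. □

### 4.2 Fast convergence stops exploration

The depth is defined with $\varepsilon$ held fixed. A learner's error changes over time, and a single search may span many scales of $\varepsilon$. We handle this by normalizing the search times. The normalized functions have finite total variation in $\varepsilon$, so all changes of scale after a late time have little effect in total.

For a target $K$, write $\ell^K_t=\mu_t(A\setminus K(s_t))$.

**Theorem 3 (Lower bound)** *Let $d=d(T,K)$, and let $\varepsilon_t>0$ be nonincreasing with $\sum_t\varepsilon_t^d<\infty$. For any learner, the event that $\ell^K_t=O(\varepsilon_t)$ and every pair is played infinitely often has probability zero.*

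**Proof.** The hypothesis is unchanged if $\varepsilon_t$ is multiplied by a positive integer. By a countable union, we may therefore replace $\ell_t^K=O(\varepsilon_t)$ with the condition that $\ell^K_t\le\varepsilon_t$ for all $t\ge t_0$. Here $t_0$ is fixed and as large as we wish. Let $\theta$ be the first $t\ge t_0$ with $\ell^K_t>\varepsilon_t$.

The differences of the finitely many functions $\varepsilon\mapsto f^z_\varepsilon(s)$ have constant signs near 0. So there are $z$ and $s^*$ with $f^z_\varepsilon(s^*)=H(\varepsilon)$ for all small $\varepsilon$. For $t\ge t_0$, define
$$g_t(s)=1-\frac{f^z_{\varepsilon_t}(s)}{H(\varepsilon_t)},\qquad v_t=\max_s|g_{t+1}(s)-g_t(s)|.$$
Then $0\le g_t\le1$ and $g_t(s^*)=0$. Each ratio $f^z_\varepsilon(s)/H(\varepsilon)$ is semialgebraic, so $g_t(s)$ is monotone in $t\ge t_0$ when $t_0$ is large. It follows that $\sum_{t\ge t_0}v_t\le L$.

Let $Y_{t+1}=1$ if $z$ is played at time $t$, and let $Y_{t+1}=g_{t+1}(s_{t+1})$ otherwise. For $t_0\le t<\theta$ we have $\mu_t\in X_{\varepsilon_t}(s_t)$, so (1) gives
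$$E[Y_{t+1}\mid\mathcal F_t]\le1-\frac{P^z_{\mu_t}f^z_{\varepsilon_t}(s_t)}{H(\varepsilon_t)}+v_t\le g_t(s_t)+\frac1{H(\varepsilon_t)}+v_t.\tag{4}$$

Fix $u\ge t_0$. Let $\tau_0$ be the first $t\ge u$ with $s_t=s^*$, and let $\tau_1$ be the first $t\ge\tau_0$ at which $z$ is played. The indicator $I_t$ of $\{\tau_0\le t\le\tau_1,\ t<\theta\}$ is determined by $\mathcal F_t$. For any $U\ge u$, the sum
$$\sum_{t=u}^{U}I_t\,\bigl(Y_{t+1}-g_t(s_t)\bigr)$$
telescopes. Since $g_{\tau_0}(s^*)=0$, it is nonnegative, and it equals 1 if $\tau_1\le U$ and $\tau_1<\theta$. Take expectations, apply (4), and let $U\to\infty$. This gives
$$\Pr\{\tau_1<\theta\}\le\sum_{t\ge u}\left(\frac1{H(\varepsilon_t)}+v_t\right).$$
The right side tends to zero as $u\to\infty$, because $1/H(\varepsilon_t)=O(\varepsilon_t^d)$. But if $\theta=\infty$ and every pair is played infinitely often, then $\tau_1<\theta$ for every $u$. That event therefore has probability zero. □

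Theorem 3 does not assume consistency. It applies directly to OAL under any policy with infinite exploration, whatever its memory length and sample size.

### 4.3 Convergence of PE

**Lemma 4** *Every search in step 3 of PE is completed or interrupted in finite time w.p.1, whatever target $K$ is in use.*

**Proof.** Condition on the history at the time $u$ when a search for $z$ begins. Let $\tilde T(s,a,\cdot)$ be $T(s,a,\cdot)$ conditioned on the observed successors of $(s,a)$. A finite trajectory that uses only observed transitions is at least as likely under $\tilde T$ as under $T$. So it suffices to prove that $z$ is played w.p.1 under $\tilde T$.

Let $\tilde f_\varepsilon(s)$ be the expected search time of the stationary policy $\sigma^z_\varepsilon$ under $\tilde T$. It uniquely solves the linear system $\tilde f_\varepsilon=1+P^z_{\sigma^z_\varepsilon}\tilde f_\varepsilon$, with $P$ formed from $\tilde T$. It is therefore semialgebraic in $\varepsilon$. Since $\tilde T$ and $T^\circ$ have the same zero entries, Lemma 1 gives $\tilde f_\varepsilon=O(\varepsilon^{-\hat d})$.

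Put $w_t=\varepsilon_t^{\hat d}\tilde f_{\varepsilon_t}=\eta_t\tilde f_{\varepsilon_t}$. As $\hat d$ is rational, $\varepsilon^{\hat d}\tilde f_\varepsilon(s)$ is semialgebraic. Each $w_t(s)$ is thus bounded and eventually monotone in $t$, and $v_t=\max_s|w_{t+1}(s)-w_t(s)|$ is summable. While the search continues, the linear system gives
$$E\bigl[1_{\{(s_t,a_t)\ne z\}}\,w_{t+1}(s_{t+1})\mid\mathcal F_t\bigr]\le w_t(s_t)-\eta_t+v_t.$$
Summing over the steps of the search and using $w_t\ge0$, we obtain
$$\sum_{t\ge u}\eta_t\Pr\{\text{the search is still running at time }t\}\le w_u(s_u)+\sum_{t\ge u}v_t<\infty.$$
Since $\sum_t\eta_t=\infty$, the search runs forever with probability zero. □

**Theorem 5 (Upper bound)** *In every nontrivial game $\Gamma$, w.p.1, PE has $\ell_t\le\eta_t^{1/d(\Gamma)}$ for all sufficiently large $t$.*

**Proof.** Uniform play makes the state chain irreducible, so step 1 ends w.p.1. There are finitely many transitions, so step 3 is interrupted only finitely often. By Lemma 4, it is completed infinitely often. Hence $N\to\infty$, and eventually $T^\circ$ has the same zero entries as $T$.

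The remaining step follows Lemmas 5 and 6 of [15]. The observations at successive plays of a pair are i.i.d. and bounded. By Hoeffding's inequality and the Borel–Cantelli lemma, the errors in $\hat R$ and $\hat T$ are $O(N^{-1/3})$ w.p.1. The Bellman equations give
$$(1-\gamma)\|\hat Q-Q^*\|_\infty\le\|\hat R-R\|_\infty+\|Q^*\|_\infty\max_z\|\hat T(z,\cdot)-T(z,\cdot)\|_1.$$
Let $\Delta$ be the smallest gap in $Q^*$ between an optimal and a suboptimal action in the same state. Eventually $2\|\hat Q-Q^*\|_\infty<N^{-1/4}<\Delta/2$, which implies $K=D$. From then on $\hat d=d(\Gamma)$ by Lemma 1(c). Every distribution used in step 3 then has error at most $\eta_t^{1/d(\Gamma)}$. □

### 4.4 Main theorem: The exact condition on the rate

**Theorem 6 (Optimal rate)** *Let $\Gamma$ be a nontrivial game in the sense of Definition 1, with depth $d$. Let $\varepsilon_t>0$ be nonincreasing with limit zero.*

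1. *If $\sum_t\varepsilon_t^d<\infty$, then every consistent learner has $\limsup_t\ell_t/\varepsilon_t=\infty$ w.p.1 in $\Gamma$.*
2. *If $\sum_t\varepsilon_t^d=\infty$, then some learner has $\ell_t\to0$ w.p.1 in every game, and has $\ell_t\le\varepsilon_t$ for all large $t$ w.p.1 in $\Gamma$.*

**Proof.** Part 1 follows from Lemma 2 and Theorem 3 with $K=D$. For part 2, apply Theorem 5 with $\eta_t=\min\{\varepsilon_t,1/2\}^d$. In trivial games the error is always zero. □

For example, the rate $(t\log t)^{-1/d}$ is attainable, and $(t\log^2t)^{-1/d}$ is not. With $\eta_t=1/(t+1)$, PE attains $t^{-1/d(\Gamma)}$ in all nontrivial games at once. A consistent learner cannot improve this exponent even in a single game for which it was specially designed.

*Convergence to one equilibrium.* The error $\ell_t$ lets the team move among optimal joint actions. One may ask instead that $1-\mu_t(\pi(s_t))=O(\varepsilon_t)$ for a single, possibly random, deterministic optimal equilibrium $\pi$. The same test then holds with
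$$d^*(\Gamma)=\min_{\pi\text{ optimal}}d(T,\{\pi\})\le nL$$
in place of $d$. For the lower bound, apply Theorem 3 to each of the finitely many targets $\{\pi\}$. For the upper bound, replace $K$ in PE by the first singleton target inside $K$ that has least depth under $T^\circ$. Lemma 4 still applies, and the proof of Theorem 5 shows that this choice is eventually constant and has depth $d^*$.

*A known payoff range.* Lemma 2 compares $\Gamma$ with a game that has a larger payoff. If the payoffs of $\Gamma$ are nonnegative and small enough, (2) holds with $M=1$. Our lower bounds for $\Gamma$ then apply to learners that are consistent only on games with payoffs in $[0,1]$. A positive affine change of payoffs brings any game into this form and preserves its depth. So knowing the range does not improve the worst-case exponents below.

## 5 Examples and consequences

### 5.1 Impact of the virtual game on the rate

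When all transition probabilities are positive, the depth can be read from the virtual games. This includes all games with one state.

Fix a state $s$, a joint action $a$, and $b\in D(s)$. Let $J=\{i:a_i\ne b_i\}$. Call $I\subseteq J$ *losing* if $(a_I,b_{-I})\notin D(s)$. Define the fractional covering numbers
$$\kappa(s,a,b)=\min\Bigl\{\sum_{i\in J}x_i:\ x\ge0,\ \sum_{i\in I}x_i\ge1\text{ for all losing }I\Bigr\},\qquad\kappa(s,a)=\min_{b\in D(s)}\kappa(s,a,b).$$

**Theorem 7** *If all transition probabilities are positive, then $d(\Gamma)=\max_{s,a}\kappa(s,a)$. If in addition some state has a unique optimal joint action, then $d(\Gamma)=n$.*

**Proof.** Let $\lambda_\varepsilon(s,a)=\max\{\mu(a):\mu\in X_\varepsilon(s)\}$. Every transition enters $s$ with probability at least $q$. So the least expected search time for $(s,a)$ lies between $1/\lambda_\varepsilon$ and $2/(q\lambda_\varepsilon)$. It remains to show that $\lambda_\varepsilon(s,a)=\Theta(\varepsilon^{\kappa(s,a)})$.

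Take $b$ and $x$ attaining $\kappa(s,a)$. Let each $i\in J$ play $a_i$ with probability $(2^{-n}\varepsilon)^{x_i}$, and $b_i$ otherwise. The remaining agents play $b_i$. Each losing set of deviators has probability at most $2^{-n}\varepsilon$, so this distribution is in $X_\varepsilon(s)$. It gives $a$ probability $(2^{-n}\varepsilon)^{\kappa(s,a)}$.

Conversely, let $\varepsilon<1/|A|$, and let $\mu=\prod_i\mu^i\in X_\varepsilon(s)$ have $\mu(a)>0$. Let $b_i$ be a most likely action under $\mu^i$. Then $\mu(b)\ge1/|A|>\varepsilon$, so $b\in D(s)$. Define $x_i\ge0$ by $\mu^i(a_i)=(|A|\varepsilon)^{x_i}$. For every losing $I$,
$$\varepsilon\ge\mu(a_I,b_{-I})\ge|A|^{-1}(|A|\varepsilon)^{\sum_{i\in I}x_i}.$$
Hence $x$ is feasible, and $\mu(a)\le(|A|\varepsilon)^{\kappa(s,a)}$.

Finally, $x\equiv1$ is always feasible, so $\kappa\le n$. If $D(s)=\{b\}$, choose $a$ differing from $b$ in every coordinate. Every singleton is then losing, so $\kappa(s,a)=n$. □

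Positive transitions and unique optimal actions hold on an open dense set of parameters $(R,T)$. Openness follows from the continuity of $Q^*$. For density, make $T$ positive and then add a small constant to every $R(s,\pi(s))$ for one optimal $\pi$. Thus the best exponent is $1/n$ in generic games.

Ties can help. The three-agent example in Table 1 of [15] has $D=\{(1,1,1),(2,2,2),(3,3,3)\}$. Its depth is 2, attained at $a=(1,2,3)$.

Weak equilibria can make the depth fractional. Take one state and binary actions, and let a joint action be optimal exactly when fewer than $k$ agents play 1, where $1\le k\le n$. Taking $b=(0,\dots,0)$ and $x_i=1/k$ shows $d\le n/k$. If $a=(1,\dots,1)$ and $b$ has $j<k$ ones, every subset of $J$ of size $k-j$ is losing. Averaging these constraints gives $\sum_ix_i\ge(n-j)/(k-j)\ge n/k$. Hence $d=n/k$, and *every rational number at least 1 is the depth of some game.*

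### 5.2 Impact of the transitions on the rate

The slowest games include a team version of the combination lock used in single-agent exploration (see [16]). Write $\mathbf0$ and $\mathbf1$ for the constant joint actions. The *lock* has states $1,\dots,L$. In state $j<L$, the joint action $\mathbf1$ leads to $j+1$. Every other pair leads to state 1. The joint action $\mathbf0$ pays 1 and all others pay 0, so $D(s)=\{\mathbf0\}$ everywhere.

**Theorem 8** *The lock has depth $nL$. Hence the largest depth of a game is exactly $n|S|$.*

**Proof.** If the error is at most $\varepsilon$, each agent plays 1 with probability at most $\varepsilon$. Starting from state 1, a play of $(L,\mathbf1)$ at any given time requires $L$ consecutive plays of $\mathbf1$. This has probability at most $\varepsilon^{nL}$. By a union bound, the search takes more than $\varepsilon^{-nL}/2$ steps with probability at least $1/2$. Lemma 1(b) gives the matching upper bound. □

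In general, the depth is not a count of mistakes along a shortest path. Consider the one-agent game in Table 1.

| | state 1 | state 2 | state 3 | state 4 |
|---|---|---|---|---|
| action 0 (pays 1) | 1 | 3 | 3 | 3 |
| action 1 (pays 0) | 2 | 1 | 4 | 1 |

Table 1: *A game of depth 3. Each entry is the next state.*

The agent can wait without error in states 1 and 3. Playing the pair $(2,1)$ takes two mistakes from state 1 and four from state 3. However, the search needs order $\varepsilon^{-1}$ visits to state 2, and returning after each failed visit takes order $\varepsilon^{-2}$ steps. All other pairs can be played in expected time $O(\varepsilon^{-2})$, so the depth is 3.

### 5.3 Convergence in $L^p$

Rare bursts of exploration become possible if we measure the error by $\|\ell_t\|_p=(E\,\ell_t^p)^{1/p}$, as in [7]. For $1\le p<\infty$, define
$$e(p)=\begin{cases}p,&p\le n,\\ p\bigl(1-(1-n/p)^L\bigr),&p>n.\end{cases}$$
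This equals 1 at $p=1$ and tends to $nL$ as $p\to\infty$.

**Theorem 9** *If $\alpha>1/e(p)$, no consistent learner has $\|\ell_t\|_p=O(t^{-\alpha})$ in the lock. If $0<\alpha<1/e(p)$, some learner has $\|\ell_t\|_p=O(t^{-\alpha})$ in every game, with a constant depending on the game.*

**Proof.** Suppose $\|\ell_t\|_p=O(t^{-\alpha})$ in the lock. Let $m=\min\{n,p\}$ and $u_j(t)=\Pr\{s_t=j,\ a_t=\mathbf1\}$. Since $\mu_t(\mathbf1)\le\ell_t^n\le\ell_t^m$, Hölder's inequality gives
$$u_j(t)\le\Pr\{s_t=j\}^{1-m/p}\,\|\ell_t\|_p^m.$$
For $j,t\ge2$ we have $\Pr\{s_t=j\}=u_{j-1}(t-1)$. By induction, $u_j(t)=O(t^{-\alpha e_j})$, where $e_0=0$ and $e_j=m+(1-m/p)e_{j-1}$. This recursion gives $e_L=e(p)$. If $\alpha e(p)>1$, the pair $(L,\mathbf1)$ is played finitely often w.p.1, contradicting Lemma 2.

Now let $\alpha<1/e(p)$. Divide time into blocks of $L+1$ steps. At the start of block $k$, set $\varepsilon=k^{-\alpha}$. Let $\pi$ be a deterministic optimal policy of the empirical model, or a fixed policy if some pair is still unplayed. Assign the block a deterministic policy $\beta$, cycling through all such policies. The agents follow $\pi$ except as described below. Put $\delta_t=1-\mu_t(\pi(s_t))$.

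*Case $p\le n$.* In the first step, agent 1 deviates from $\pi$ with probability $\varepsilon^p$. If it does, the team follows $\beta$ for the next $L$ steps. Then $E\,\delta_t^p\le\varepsilon^p$ throughout the block.

*Case $p>n$.* Start with $y=\varepsilon$, and do the following for at most $L$ steps. In state $s$, let $r$ be the number of agents for which $\beta(s)$ and $\pi(s)$ differ. Each of them plays its part of $\beta(s)$ with probability $y$, and its part of $\pi(s)$ otherwise. If the resulting joint action is $\beta(s)$, replace $y$ by $y^{1-r/p}\le1$. Otherwise follow $\pi$ for the rest of the block.

Along a fixed sequence of states, let $w$ be the product of the success probabilities $y^r$ used so far. The update preserves the identity $wy^p=\varepsilon^p$. The probability of following $\beta$ along this sequence is at most $w$, and at the next step $\delta_t\le ny$. There are at most $L^L$ relevant sequences, so $E\,\delta_t^p\le L^Ln^p\varepsilon^p$. Moreover, after at most $L$ updates we have $y\le\varepsilon^{(1-n/p)^L}$, and hence $w\ge\varepsilon^{e(p)}$.

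*Both cases.* For each pair $z$, some $\beta$ has, from every state, a path of at most $L$ steps ending in a play of $z$. A block assigned this $\beta$ plays $z$ with conditional probability at least $q^Lk^{-\alpha e(p)}$. These blocks recur periodically.

Put $\xi=1-\alpha e(p)>0$. By a Chernoff bound, every pair has been played $\Omega(k^\xi)$ times before block $k$, except with probability $\exp(-\Omega(k^\xi))$. Apply Hoeffding's inequality and sum over all sample sizes at least that large. It follows that $\pi$ is optimal except with probability $\exp(-\Omega(k^\xi))$. When $\pi$ is optimal, $\ell_t\le\delta_t$. Thus $E\,\ell_t^p=O(t^{-\alpha p})$. □

### 5.4 Necessity of superlogarithmic regret

In a one-state game with payoffs in $\{0,1\}$, the team can run UCB [2] on joint actions. It then makes $O(\log u)$ suboptimal plays in expectation during the first $u$ steps. A team whose error always vanishes cannot match this guarantee.

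**Theorem 10** *Let $n\ge2$ and $|S|=1$. No learner has both $\sum_{t\le u}E\,\ell_t=O(\log u)$ and $\ell_t\to0$ w.p.1 in every game with payoffs in $\{0,1\}$.*

**Proof.** Suppose that one does. In $\Gamma$, let $\mathbf0$ have mean payoff $1/4$, and let all other joint actions pay 0. In $\Gamma'$, change the mean payoff of $\mathbf1$ to $1/2$. Let $N_u$ count the plays of $\mathbf1$ up to time $u$, and put $k=\lfloor\frac12\log_2u\rfloor$. The coupling (3) and the regret bound in $\Gamma'$ give
$$(u-k)\,2^{-k}\Pr\nolimits_\Gamma\{N_u\le k\}=O(\log u).$$
Hence $\Pr_\Gamma\{N_u>k\}\to1$. In particular, $N_u\to\infty$ w.p.1 in $\Gamma$.

By Lévy's extension of the Borel–Cantelli lemmas [17, §12.15], $N_u/\sum_{t\le u}\mu_t(\mathbf1)\to1$ almost surely on the event $N_u\to\infty$. In $\Gamma$ we have $\mu_t(\mathbf1)\le\ell_t^2$ and $\ell_t\to0$, so $N_u=o(\sum_{t\le u}\ell_t)$ w.p.1. Therefore $\sum_{t\le u}\ell_t/\log u\to\infty$ in probability. This contradicts the regret bound in $\Gamma$. □

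## 6 Conclusions and future research

We determined which almost sure rates can be added to a convergence guarantee for all communicating team Markov games, when the agents share a history and randomize independently. In each nontrivial game, the attainable nonincreasing rates are those with $\sum_t\varepsilon_t^d=\infty$. The depth $d$ depends only on the virtual games and on which transitions are possible. The resulting exponent is $1/n$ in generic games and $1/(n|S|)$ in the worst case.

We do not know the complexity of computing the depth from a general transition graph. When a payoff range is known, some pairs need not be explored forever. The worst-case exponents are then unchanged, but we have not found the rate of each individual game. Finally, our upper bounds are for new algorithms, and we leave open how close OAL itself can come to them.
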